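# A COUPLING PROOF OF ORACLE EFFICIENCY FOR EXPERIMENTAL SELECTION CORRECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An experiment that records only secondary outcomes can remove selection bias from an observational study of a primary outcome. Chen et al. (2026) use a pilot to choose which outcomes to record and how to assign treatment. Their main theorem says that the resulting estimator is asymptotically normal with the variance of the best design, and that its Wald interval is valid. Their proof develops conditional limit theory for an experiment whose law and size are random. We give a simpler proof. Once the experiment is generated from latent units with a fixed law, the learned assignment rule becomes part of an estimated function. One variance bound then removes the errors in the rule, the nuisance functions and the sample size, and the classical central limit theorem applies. We also reprove the supporting theorem on design recovery. Both results hold at full strength, and second moments suffice.

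## 1 INTRODUCTION

Observational records often contain an outcome that an experiment cannot afford to measure. Experimental selection correction (ESC; Athey et al., 2025) identifies the average treatment effect (ATE) on that outcome from secondary outcomes seen in both samples. If the experiment is designed from earlier data, its distribution is random, and inference appears to require limit theorems for random distributions. The following example suggests a way around them.

**Example 1 (Two assignment probabilities, one set of units).** Let $R$ be a square-integrable response and $U$ an independent uniform variable on $[0,1]$. Treating with probability $p$ gives the weighted response $g_p=R\,\mathbb 1\{U\le p\}/p$. Then
$$
\mathbb E(g_p-g_{p'})=0,\qquad \mathbb E(g_p-g_{p'})^2=\mathbb E(R^2)\,|1/p-1/p'|.
$$
Suppose an independent pilot gives $\hat p\to_p p^*>0$, however slowly. Averages of $g_{\hat p}$ and $g_{p^*}$ over the same $m$ units then differ by $o_p(m^{-1/2})$. Only the experiment run at $p^*$ needs a central limit theorem.

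Chen & Ritzwoller (2023) obtain the efficiency bound for ESC under a fixed design. Chen et al. (2026), hereafter CWQL, minimize it under a budget and learn the minimizer by a two-stage procedure called EfficientESC. Their main result, Theorem 2, shows that learning the design costs nothing to first order. It rests on their Theorem 1, which shows that the learned design is consistent. The two proofs pass through nine lemmas and end with a conditional Lyapunov theorem and a characteristic-function argument.

We prove both theorems from three short lemmas and use no result of CWQL. There are three simplifications. *First*, the coupling in Example 1 reduces the estimator to a sum of independent i.i.d. averages of nonrandom length. No conditional or triangular-array limit theorem is needed, for either the estimator or its estimated variance.

*Second*, all sampling laws have bounded densities with respect to one measure that does not involve the assignment rule. The bias and continuity of the scores are therefore computed once, for both stages and all rules.

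*Third*, one compactness argument recovers the outcome set and the assignment rule together.

**Notation.** For a finite measure $P$, write $Pf=\int f\,dP$ and $\|f\|_P=(Pf^2)^{1/2}$. The norm of a vector of functions is the largest norm of a component. When $\hat f$ is random, $P\hat f$ integrates over its argument only, and "$\hat f\to f$ in $L_2(P)$" means that $f\in L_2(P)$ and $\|\hat f-f\|_P\to_p0$. We write $\vee$ and $\wedge$ for maximum and minimum. Random functions are jointly measurable, and "measurable class" has its usual meaning in empirical process theory. Limits are taken as $n\to\infty$.

## 2 RELATED WORK

**Combining experimental and observational data.** Identification is due to Athey et al. (2025). The influence function and its double robustness are due to Chen & Ritzwoller (2023). The procedure and the two theorems are due to CWQL, and we know of no proof other than theirs. We retain their use of a uniform law for the pilot criterion and of a Donsker condition for the reused observational sample. Our bias identity is a rearrangement of the one in their Lemma A.2, derived directly.

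**Adaptive experimental design.** Hahn et al. (2011) and Tabord-Meehan (2023) learn assignment rules from a first wave. Coupling through uniform variables is a known device. The closest use is by Li & Owen (2023), who compare an adaptive batch experiment with a counterfactual nonadaptive one. Their result concerns a pooled estimator and assumes sample splitting at the design stage and an $n^{-1/4}$ rate for the learned rule, neither of which is available here. A similar coupling appears in optimal subsampling (arXiv:2612.11341). Kawato (2026) treats sequential design in a surrogacy model by a martingale central limit theorem.

**Averages of estimated functions.** Conditional variance bounds are standard in cross-fitting (Chernozhukov et al., 2018; Kennedy et al., 2020). Replacing a random sample size by a deterministic one goes back to Anscombe (1952). Lemma A.2 combines these ideas. Our contribution is to arrange the problem so that this lemma also absorbs the learned design.

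## 3 THE ORACLE PROBLEM

Sections 3 and 4 restate the model and procedure of CWQL in shorter notation.

### 3.1 PROBLEM SETUP

A unit belongs to the observational population ($G=O$) or the experimental population ($G=E$). It has covariates $X$, a treatment $W\in\{0,1\}$, integrable potential primary outcomes $Y(w)$, and vectors of potential secondary outcomes $S(w)$. Put $Y=Y(W)$ and $S=S(W)$. We observe $n$ i.i.d. copies of $(Y,W,S,X)$ from the observational law $P_O$, and the target is
$$
\tau=\mathbb E\{Y(1)-Y(0)\mid G=O\}.
$$
The covariate laws in the two populations are $P_O^X$ and $P_E^X$.

A design is a pair $d=(A,\varrho)$. The set $A$ belongs to a finite collection $\mathcal A$ and specifies the measured subvector $S_A$. The rule $\varrho\in\mathcal R_A$ gives the probability of treatment as a function of $X$. For a fixed $\epsilon>0$, every rule satisfies $\epsilon\le\varrho\le1-\epsilon$, $P_E^X$-a.s. Let $\mathfrak D$ be the set of designs, and let $P_E^\varrho$ be the experimental law of $Z=(W,S_A,X)$. We suppress $A$ when it is fixed.

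**Assumption 1 (Identification).** For all $A\in\mathcal A$ and $w\in\{0,1\}$:

(i) $W\perp\!\!\!\perp(Y(w),S_A(w))\mid X,G=E$;

(ii) $G\perp\!\!\!\perp(Y(w),S_A(w))\mid X$;

(iii) $W\perp\!\!\!\perp Y(w)\mid S_A(w),X,G=O$;

(iv) the density $r=dP_O^X/dP_E^X$ exists, and $0<\mathbb P\{W=w\mid S_A(w),X,G=O\}<1$ a.s.

### 3.2 THE EFFICIENT INFLUENCE FUNCTION

We regard each component of the nuisance vector $\eta=(\mu,\bar\mu,\rho,r)$ as a function of $z=(w,s,x)$, where
$$
\begin{aligned}
\mu(z)&=\mathbb E(Y\mid Z=z,G=O),\\
\bar\mu(w,x)&=\mathbb E\{\mu(Z)\mid W=w,X=x,G=E\},\\
\rho(z)&=\mathbb P\{W=w\mid S_A(w)=s,X=x,G=O\}.
\end{aligned}
$$
Let $t=2w-1$ and $e_\varrho(w,x)=w\varrho(x)+(1-w)\{1-\varrho(x)\}$. Define the scores
$$
f=\frac{t(y-\mu)}{\rho}+\bar\mu(1,x)-\bar\mu(0,x),\qquad u=t\,r\,(\mu-\bar\mu). \tag{1}
$$
The observational and experimental components of the influence function are $f-\tau$ and $u/e_\varrho$. Substituting an estimate $\hat\eta$ in (1) defines $\hat f$ and $\hat u$.

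### 3.3 EXPERIMENTAL BUDGET

A share $\lambda$ of the budget $b$ goes to the pilot. Throughout,
$$
n/b\to h\in(0,\infty),\qquad\lambda\to0,\qquad\lambda b\to\infty,
$$
so $h_n:=n/\{(1-\lambda)b\}\to h$. A unit in arm $w$ has a known cost $c_w(A,x)\ge0$, and the expected cost is
$$
\bar c(d)=P_E^X\{c_1(A,\cdot)\varrho+c_0(A,\cdot)(1-\varrho)\}.
$$
Its estimate $\hat c(d)$ is the corresponding average over an i.i.d. sample from $P_E^X$ whose size diverges.

### 3.4 THE DESIGN OBJECTIVE

Put $V_O(A)=P_O(f-\tau)^2$ and $V_E(d)=P_E^\varrho(u/e_\varrho)^2$. The oracle design $d^*=(A^*,\varrho^*)$ minimizes
$$
\sigma_h^2(d)=V_O(A)+h\,\bar c(d)\,V_E(d),\qquad d\in\mathfrak D. \tag{2}
$$

## 4 EFFICIENTESC

Both stages use cross-fitting with a fixed number of folds. The observational sample and the experimental sample of that stage are each split independently of the data. Fold sizes are determined by the sample size and are asymptotically equal. The $k$th nuisance estimate is trained outside the $k$th folds and supplies the *cross-fitted values* of the scores on those folds. Quantities involving an empty fold or a zero estimated cost may be defined arbitrarily, since these events have vanishing probability.

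### 4.1 LEARNING THE DESIGN FROM A PILOT

The pilot measures $A_P=\bigcup_{A\in\mathcal A}A$ on $n_P=\lfloor\lambda b/\hat c(A_P,1/2)\rfloor$ units, each treated with probability $1/2$. Given $n_P$, the pilot and observational data are independent i.i.d. samples.

For each $A$, let $\hat V_O^{\rm pilot}(A)$ be the empirical variance of the cross-fitted values of $f$. Let $\hat u_{(j)}$ be the cross-fitted value of $u$ at pilot unit $j$, and set
$$
\hat V_E^{\rm pilot}(d)=\frac2{n_P}\sum_{j=1}^{n_P}\frac{\hat u_{(j)}^2}{e_\varrho(W_j,X_j)},\qquad
\hat V(d)=\hat V_O^{\rm pilot}(A)+h_n\hat c(d)\hat V_E^{\rm pilot}(d). \tag{3}
$$
The first expression averages $(\hat u/e_\varrho)^2$ with the importance weight $2e_\varrho$. Choose $\hat\varrho_A\in\mathcal R_A$ to approximately minimize $\hat c\,\hat V_E^{\rm pilot}$, and then choose $\hat A$ to minimize $\hat V(A,\hat\varrho_A)$. Write $\hat\varrho=\hat\varrho_{\hat A}$ and $\hat d=(\hat A,\hat\varrho)$.

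### 4.2 THE MAIN EXPERIMENT AND THE ESTIMATOR

Let $\mathcal F$ be the $\sigma$-field generated by all data collected so far and any auxiliary randomness used for splitting or fitting. Given $\mathcal F$, the main experiment consists of $n_M=\lfloor(1-\lambda)b/\hat c(\hat d)\rfloor$ i.i.d. units under the design $\hat d$.

Split the observational and main samples into $K$ folds, with empirical measures $\mathbb P_{O,k}$ and $\mathbb P_{E,k}$. Let $\hat\eta_k$ be the new nuisance estimates, with scores $\hat f_k$ and $\hat u_k$. The solution of CWQL's estimating equation is
$$
\hat\tau=\frac1K\sum_{k=1}^K\big\{\mathbb P_{O,k}\hat f_k+\mathbb P_{E,k}(\hat u_k/e_{\hat\varrho})\big\}. \tag{4}
$$
Let $\hat V_O^{\rm main}$ and $\hat V_E^{\rm main}$ be the empirical variances of the cross-fitted values of $f$ and $u/e_{\hat\varrho}$, and put
$$
\hat\sigma^2=\hat V_O^{\rm main}+\frac n{n_M}\hat V_E^{\rm main}. \tag{5}
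$$

## 5 THEORETICAL RESULTS

### 5.1 ORACLE DESIGN RECOVERY

**Assumption 2.** For every $A\in\mathcal A$:

(i) each pilot-stage nuisance estimate satisfies $\|\hat\eta-\eta\|_{P_O}=o_p(1)$;

(ii) $\mathcal R_A$ is a measurable VC-subgraph class, compact in $L_2(P_E^X)$; the costs are bounded; $\inf_d\bar c(d)>0$; and $V_O(A)$ and all $V_E(A,\varrho)$ are finite;

(iii) $\hat\varrho_A$ attains the infimum of $\hat c\,\hat V_E^{\rm pilot}$ over $\mathcal R_A$ up to $o_p(1)$;

(iv) $d^*$ is the unique minimizer of (2), where rules that agree a.s. are identified;

(v) $\rho\ge\epsilon$, $P_O$-a.s., and $\epsilon\le r\le1/\epsilon$, $P_E^X$-a.s. In both stages, the estimates of $\rho$ and $r$ take values in $[\epsilon,1/\epsilon]$.

**Theorem 1 (Design recovery; CWQL, Theorem 1).** *Under Assumptions 1 and 2,*
$$
\mathbb P(\hat A=A^*)\to1,\qquad\|\hat\varrho-\varrho^*\|_{P_E^X}\to_p0,\qquad\hat V(\hat d)\to_p\sigma_h^2(d^*).
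$$

### 5.2 ASYMPTOTIC PROPERTIES OF THE ESTIMATOR

**Assumption 3.** Take $A=A^*$. The conditions on estimates are imposed on the event $\{\hat A=A^*\}$, for each $k\le K$.

(i) $\sigma_h^2(d^*)>0$.

(ii) $\|\hat\eta_k-\eta\|_{P_O}=o_p(1)$, and
$$
\|(\hat\mu_k-\mu,\ \hat{\bar\mu}_k-\bar\mu)\|_{P_O}\,\|(\hat\rho_k-\rho,\ \hat r_k-r)\|_{P_O}=o_p(n^{-1/2}).
$$

(iii) A fixed measurable $P_O$-Donsker class with a square-integrable envelope contains $f$, and contains $\hat f_k$ with probability tending to one.

**Theorem 2 (Main theorem; CWQL, Theorem 2).** *Under Assumptions 1–3,*
$$
\sqrt n(\hat\tau-\tau)\to_d\mathcal N\big(0,\sigma_h^2(d^*)\big),\qquad\hat\sigma^2\to_p\sigma_h^2(d^*).
$$
*For each $\alpha\in(0,1)$, the interval $\hat\tau\pm z_{1-\alpha/2}\hat\sigma/\sqrt n$ covers $\tau$ with probability tending to $1-\alpha$, where $z_{1-\alpha/2}$ is the standard normal quantile.*

**Remark 1 (The original assumptions imply ours).** One small $\epsilon$ accommodates all of CWQL's overlap and clipping constants. Their nuisance norms control $\|v(w,\cdot)\|_{P_O}$ for both arms and each error $v$ in $\mu$, $\bar\mu$ or $\rho$, and they control $\|\hat r-r\|_{P_E^X}$. This suffices because
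$$
\|v\|_{P_O}\le\|v(0,\cdot)\|_{P_O}+\|v(1,\cdot)\|_{P_O},\qquad
\|\hat r-r\|_{P_O}\le\epsilon^{-1/2}\|\hat r-r\|_{P_E^X}.
$$
They assume a unique best rule for each set and a unique best set, which gives Assumption 2(iv). Their lower bound on the variance components gives Assumption 3(i), and their Donsker class shifted by $\tau$ gives Assumption 3(iii). We do not need their moments of order $q>2$ or their assumption that the criterion is continuous.

## 6 COMPARISON OF THE PROOFS

The complete proofs are in Appendices A and B. Both our argument and CWQL's rely on the textbook facts about VC and Donsker classes stated in Appendix A.1. The remaining steps compare as follows, with CWQL's lemma numbers taken from their conference submission.

| Step | CWQL | This paper |
|---|---|---|
| Continuity of the scores | Higher moments, interpolation and Hölder's inequality (A.3, B.4, B.8) | One truncation inequality |
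| Design recovery | Consistency of every rule, then selection of the set (B.5, B.6) | One minimization over $\mathfrak D$ |
| Variance under the learned rule | A shrinking neighborhood of $\varrho^*$ and convergence of the conditional variance (B.7) | Not needed |
| Unequal folds | A separate remainder term (B.9) | Not needed |
| Experimental limit | Conditional Lyapunov theorem (B.10) | Classical central limit theorem |
| Combining the two samples | Conditional characteristic functions | The leading terms are independent |
| Estimated experimental variance | Conditional law of large numbers under a changing law | Classical law of large numbers |

## 7 DISCUSSION

Inverse weighting makes the mean of the experimental score free of the assignment rule, even when the nuisance functions are wrong. An error in the rule therefore adds variance but no bias, and consistency at any rate is enough.

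The argument has three limits. *First*, it retains the Donsker condition, because the observational data influence the main-stage fits through the design. *Second*, it does not cover the pilot-reusing variant added in the arXiv version of CWQL. *Third*, the interpretation of (2) as a semiparametric lower bound comes from Chen & Ritzwoller (2023). That interpretation is not part of either theorem, and we neither use nor reprove it.

## REFERENCES

F. J. Anscombe. Large-sample theory of sequential estimation. *Proceedings of the Cambridge Philosophical Society*, 48:600–607, 1952.

Susan Athey, Raj Chetty, and Guido Imbens. The experimental selection correction estimator: Using experiments to remove biases in observational estimates. Technical report, National Bureau of Economic Research, 2025.

Chen Chen, Zihan Wang, Xinghao Qiao, and Dong Li. Designing experimental selection correction with multiple secondary outcomes. arXiv:2612.29981, 2026.

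Jiafeng Chen and David M. Ritzwoller. Semiparametric estimation of long-term treatment effects. *Journal of Econometrics*, 237(2):105545, 2023.

Victor Chernozhukov, Denis Chetverikov, Mert Demirer, Esther Duflo, Christian Hansen, Whitney Newey, and James Robins. Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal*, 21(1):C1–C68, 2018.

Jinyong Hahn, Keisuke Hirano, and Dean Karlan. Adaptive experimental design using the propensity score. *Journal of Business & Economic Statistics*, 29(1):96–108, 2011.

Kentaro Kawato. Adaptive experiments with observational data: Efficient experimental design and asymptotic time-uniform inference for long-term treatment effects. arXiv:2611.30595, 2026.

Edward H. Kennedy, Sivaraman Balakrishnan, and Max G'Sell. Sharp instruments for classifying compliers and generalizing causal effects. *The Annals of Statistics*, 48(4):2008–2030, 2020.

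Harrison H. Li and Art B. Owen. Double machine learning and design in batch adaptive experiments. arXiv:2309.15297, 2023.

*Optimal subsampling beyond first order: pooling with a self-sizing pilot.* arXiv:2612.11341, 2026.

Max Tabord-Meehan. Stratification trees for adaptive randomisation in randomised controlled trials. *The Review of Economic Studies*, 90(5):2646–2673, 2023.

A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

A. W. van der Vaart and Jon A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

# APPENDIX

Appendix A proves the three lemmas, and Appendix B proves the theorems. We write $\mathbb P_m$ for the empirical measure of the first $m$ terms of an i.i.d. sequence with law $P$.

## A ADDITIONAL THEORETICAL RESULTS

### A.1 AVERAGES OF ESTIMATED FUNCTIONS

Besides the classical law of large numbers and central limit theorem, we use two published facts.

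**(VC)** Let $\mathcal R$ be a measurable VC-subgraph class of $[0,1]$-valued functions, let $\phi:[0,1]\to\mathbb R$ be continuous and monotone, and let $a\in L_1(P)$. Then $\sup_{\varrho\in\mathcal R}|(\mathbb P_m-P)\{a\,\phi(\varrho)\}|\to0$ a.s. (van der Vaart & Wellner, 1996, Lemma 2.6.18 and Theorems 2.6.7 and 2.4.3).

**(D)** Let $\mathcal G$ be a $P$-Donsker class with a square-integrable envelope. Then $\sup_{g\in\mathcal G}|(\mathbb P_m-P)g^2|\to_p0$ (ibid., Lemma 2.10.14). If a random $\hat f\in\mathcal G$ tends to $f$ in $L_2(P)$, then $(\mathbb P_m-P)(\hat f-f)=o_p(m^{-1/2})$ (van der Vaart, 1998, Lemma 19.24).

**Lemma A.1 (Products).** *Let $Q$ be a finite measure. If $\hat a\to a$ and $\hat v\to v$ in $L_2(Q)$, and $|\hat v|,|v|\le C$ a.e., then $\hat a\hat v\to av$ in $L_2(Q)$.*

*Proof.* For every $M>0$,
$$
\|\hat a\hat v-av\|_Q\le C\|\hat a-a\|_Q+M\|\hat v-v\|_Q+2C\|a\,\mathbb 1\{|a|>M\}\|_Q.
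$$
Let $n\to\infty$ and then $M\to\infty$. □

**Lemma A.2 (Plug-in averages).** *Let $\hat f\to f$ in $L_2(P)$. Let $m\to\infty$ be nonrandom, and let $N$ be a sample size with $N/m\to_p1$. Suppose that either*

*(a) $(\hat f,N)$ is independent of the i.i.d. sequence; or*

*(b) $N=m$, and a class as in (D) contains $f$ and, with probability tending to one, $\hat f$.*

*Then*
$$
(\mathbb P_N-P)\hat f=(\mathbb P_m-P)f+o_p(m^{-1/2}), \tag{A.1}
$$
$$
\mathbb P_N\hat f\to_pPf,\qquad\mathbb P_N\hat f^2\to_pPf^2. \tag{A.2}
$$
*In case (a), we also have $\mathbb P_N|\hat f^2-f^2|\to_p0$.*

*Proof.* By Cauchy–Schwarz, $P\hat f\to_pPf$ and $P|\hat f^2-f^2|\to_p0$. Thus (A.1) implies the first limit in (A.2), and case (b) follows from (D).

In case (a), expanding the square shows that $\mathbb E(\mathbb P_jf-\mathbb P_mf)^2=|1/j-1/m|\operatorname{Var}_Pf$ for fixed $j$. Hence, given $(\hat f,N)$, the remainder
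$$
(\mathbb P_N-P)(\hat f-f)+(\mathbb P_N-\mathbb P_m)f
$$
in (A.1) has second moment at most
$$
\frac2N\|\hat f-f\|_P^2+2\Big|\frac1N-\frac1m\Big|\,\|f\|_P^2=o_p(1/m).
$$
Similarly, $\mathbb P_N|\hat f^2-f^2|$ has conditional mean $P|\hat f^2-f^2|=o_p(1)$. For any $R\ge0$ and $\delta>0$,
$$
\mathbb P(R>\delta)\le\mathbb E\big[1\wedge\delta^{-1}\mathbb E(R\mid\hat f,N)\big],
$$
so these bounds give (A.1) and the last assertion. Finally, $\mathbb P_Nf^2\to_pPf^2$ by the law of large numbers, which completes (A.2). □

Case (a) covers a fold that is i.i.d. from $P$ given $(\hat f,N)$, since the fold can be extended by fresh draws. Pooled empirical moments are convex combinations of fold moments. Therefore, if (A.2) holds in every fold, the empirical variance of the cross-fitted values tends in probability to $\operatorname{Var}_Pf$.

### A.2 THE SCORES UNDER A COMMON MEASURE

Fix $A$ and suppose that Assumptions 1, 2(ii) and 2(v) hold. Define a measure $\nu$ of total mass two by
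$$
\nu v=\sum_{w=0}^1\mathbb E\{v(w,S_A(w),X)\mid G=E\}.
$$
By Assumption 1(ii), the law of $(S_A(w),X)$ given $G=O$ has density $r$ with respect to its law given $G=E$. Given $(S_A(w),X)$, arm $w$ has probability $\rho$ in the observational population and, by Assumption 1(i), probability $e_\varrho$ in the experiment. Thus, for functions $v$ of $Z$,
$$
P_Ov=\nu(r\rho\,v),\qquad P_E^\varrho v=\nu(e_\varrho v). \tag{A.3}
$$
Assumptions 1(iv) and 2(v) give $r\rho>0$, $\nu$-a.e., so $\nu$ and the observational law of $Z$ have the same null sets. Hence $\epsilon^2\le r\rho\le1/\epsilon$, $\nu$-a.e., and the norms $\|\cdot\|_\nu$ and $\|\cdot\|_{P_O}$ are equivalent on functions of $Z$. Also, $V_E(A,\varrho)=\nu(u^2/e_\varrho)$, so $u\in L_2(\nu)$.

**Lemma A.3 (Bias and continuity).** *We have $P_Of=\tau$ and $\nu u=0$. Let $\hat\eta$ satisfy the bounds in Assumption 2(v), with errors $\Delta\mu=\hat\mu-\mu$, and so on, in $L_2(\nu)$. Then*
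$$
P_O\hat f+\nu\hat u-\tau=\nu\Big[t\Big\{\frac r{\hat\rho}\,\Delta\rho\,\Delta\mu+\Delta r\,(\Delta\mu-\Delta\bar\mu)\Big\}\Big]. \tag{A.4}
$$
*If $\|\hat\eta-\eta\|_{P_O}\to_p0$, then $\hat f\to f$ in $L_2(P_O)$ and $\hat u\to u$ in $L_2(\nu)$.*

*Proof.* Assumptions 1(iii) and 1(iv) give $\mathbb E\{Y(w)\mid S_A(w),X,G=O\}=\mu(w,S_A(w),X)$. Hence $\mu\in L_1(\nu)$ and $\tau=\nu(tr\mu)$. By Assumption 1(i) and the definition of $\bar\mu$,
$$
\nu\{a(\mu-\bar\mu)\}=0\quad\text{for every bounded function }a(w,x). \tag{A.5}
$$
Thus $\nu u=0$ and $P_Of=\nu(tr\bar\mu)=\tau$. Conditioning $Y$ on $Z$ and using (A.3) and (A.5), we obtain
$$
P_O\hat f-\tau=\nu\Big[tr\Big(\Delta\bar\mu-\frac\rho{\hat\rho}\Delta\mu\Big)\Big],\qquad
\nu\hat u=\nu\big[t\hat r(\Delta\mu-\Delta\bar\mu)\big].
$$
Adding these gives (A.4).

For continuity, note that $Y-\mu=t\rho\{f-\mathbb E_{P_O}(f\mid Z)\}$ lies in $L_2(P_O)$, and $\mu-\bar\mu=tu/r$ lies in $L_2(\nu)$. Since $|1/\hat\rho-1/\rho|\le\epsilon^{-2}|\Delta\rho|$, Lemma A.1 applies to both products $(Y-\hat\mu)\cdot(1/\hat\rho)$ and $(\hat\mu-\hat{\bar\mu})\cdot\hat r$. The remaining terms of $\hat f-f$ satisfy $\|\Delta\bar\mu(w,\cdot)\|_{P_O^X}\le\epsilon^{-1/2}\|\Delta\bar\mu\|_\nu\to_p0$. □

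## B PROOFS OF MAIN THEORETICAL RESULTS

### B.1 PROOF OF THEOREM 1

*Step 1: the criterion converges uniformly.* Fix $A$. Since costs are nonnegative, $\bar c(A_P,1/2)\ge\bar c(A_P,\varrho)/2>0$ for any $\varrho\in\mathcal R_{A_P}$; here $A_P\in\mathcal A$, as in CWQL. The law of large numbers gives $n_P/(\lambda b)\to_p1/\bar c(A_P,1/2)$. By (A.3), the pilot law of $Z$ is $\nu/2$.

Each pilot-stage fit is trained outside its evaluation folds. Lemmas A.3 and A.2(a) therefore give
$$
\hat V_O^{\rm pilot}(A)\to_pV_O(A),\qquad
\delta_n:=\frac1{n_P}\sum_{j=1}^{n_P}\big|\hat u_{(j)}^2-u(Z_j)^2\big|\to_p0.
$$

Define $\tilde V_E$ and $\tilde V$ as in (3), with $e_\varrho$ replaced by $e_\varrho\vee\epsilon$. This only guards against the null sets on which a rule may violate its bounds. We have $\tilde V\le\hat V$, with equality a.s. at $d^*$. If $\mathbb P_{n_P}$ is the pilot empirical measure, then
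$$
|\tilde V_E(A,\varrho)-V_E(A,\varrho)|\le\frac{2\delta_n}\epsilon+\Big|(\mathbb P_{n_P}-\nu/2)\frac{2u^2}{e_\varrho\vee\epsilon}\Big|.
$$
On each arm, the last integrand is a fixed integrable function times a continuous monotone function of $\varrho$. The same is true of the two terms of the cost. By (VC), both $\tilde V_E-V_E$ and $\hat c-\bar c$ tend to zero in probability, uniformly in $\varrho$. Since $V_E\le\nu u^2/\epsilon$, the costs are bounded, $h_n\to h$ and $\mathcal A$ is finite,
$$
\sup_{d\in\mathfrak D}|\tilde V(d)-\sigma_h^2(d)|\to_p0,\qquad
\sup_{d\in\mathfrak D}|\hat c(d)-\bar c(d)|\to_p0. \tag{B.1}
$$

*Step 2: the minimizer converges.* The choice of $\hat A$ and Assumption 2(iii) give $\hat V(\hat d)\le\hat V(A^*,\hat\varrho_{A^*})\le\hat V(d^*)+o_p(1)$. Together with (B.1), this yields
$$
\sigma_h^2(d^*)\le\sigma_h^2(\hat d)\le\hat V(\hat d)+o_p(1)\le\hat V(d^*)+o_p(1)=\sigma_h^2(d^*)+o_p(1).
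$$
Thus $\hat V(\hat d)$ and $\sigma_h^2(\hat d)$ both tend in probability to $\sigma_h^2(d^*)$.

The space $\mathfrak D$ is compact under the distance $\mathbb 1\{A\ne A'\}+\|\varrho-\varrho'\|_{P_E^X}$. On this space $\bar c$ is Lipschitz, and $V_E=\|u\,e_\varrho^{-1/2}\|_\nu^2$ is continuous by Lemma A.1. Hence $\sigma_h^2$ is continuous. Its minimizer is unique, so its infimum outside any open ball around $d^*$ exceeds $\sigma_h^2(d^*)$. Therefore $\hat d\to_pd^*$ in this distance, which gives the first two assertions. □

### B.2 PROOF OF THEOREM 2

On the event $\{\hat A\ne A^*\}$, replace $\hat d$ by $d^*$ and the main-stage fits by the true nuisance functions. By Theorem 1, this changes the output with probability tending to zero. We may therefore fix $A=A^*$.

By (B.1) and Theorem 1, $\hat c(\hat d)\to_p\bar c(d^*)$, so $n/n_M\to_ph\bar c(d^*)$. The size $N_k$ of the $k$th main fold is $\mathcal F$-measurable and satisfies $N_k/m\to_p1$, where
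$$
m=\big\lceil n/\{Kh\bar c(d^*)\}\big\rceil
$$
is nonrandom.

*Step 1: move the design into the score.* Let $\Pi$ be the law of a latent unit $(X,S_A(0),S_A(1),U)$. The first three entries come from the experimental population, and $U$ is an independent uniform variable on $[0,1]$. A rule $\varrho$ turns this unit into the observation
$$
Z_\varrho=(W_\varrho,S_A(W_\varrho),X),\qquad W_\varrho=\mathbb 1\{U\le\varrho(X)\},
$$
whose law is $P_E^\varrho$ by (A.3).

Take $K$ i.i.d. sequences from $\Pi$, independent of each other and of $\mathcal F$. Form the $k$th main fold by applying $\hat\varrho$ to the first $N_k$ units of sequence $k$. This reproduces the conditional law of the main experiment given $\mathcal F$, so we may assume that the data were generated in this way. Let $\Pi_{k,j}$ be the empirical measure of the first $j$ units of sequence $k$.

As a function of the latent unit, the experimental score in fold $k$ is
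$$
\hat g_k:=\frac{\hat u_k}{e_{\hat\varrho}}(Z_{\hat\varrho})
=\sum_{w=0}^1\hat u_k(w,S_A(w),X)\cdot\frac1{e_{\hat\varrho}(w,X)}\cdot\mathbb 1\{W_{\hat\varrho}=w\}.
$$
Define the nonrandom function $g$ in the same way from $u$ and $\varrho^*$. By (A.3) and Lemma A.3,
$$
\Pi\hat g_k=\nu\hat u_k,\qquad\Pi g=0,\qquad\Pi g^2=V_E(d^*). \tag{B.2}
$$

Each of the three factors in $\hat g_k$ converges in $L_2(\Pi)$ to its counterpart in $g$. The first converges by Lemma A.3 and the second by Theorem 1. The third converges because
$$
\Pi(W_{\hat\varrho}\ne W_{\varrho^*})=P_E^X|\hat\varrho-\varrho^*|\to_p0.
$$
The last two factors are bounded, so two applications of Lemma A.1 give $\hat g_k\to g$ in $L_2(\Pi)$.

The pair $(\hat g_k,N_k)$ is determined by $\mathcal F$ and the other sequences, so it is independent of sequence $k$. Thus Lemma A.2(a) applies to $\hat g_k$. By Lemma A.3 and Assumption 3(iii), Lemma A.2(b) applies to $\hat f_k$ on the $k$th observational fold.

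*Step 2: asymptotic normality.* By (4) and (B.2),
$$
\hat\tau-\tau=\frac1K\sum_{k=1}^K\Big\{(\mathbb P_{O,k}-P_O)\hat f_k+(\Pi_{k,N_k}-\Pi)\hat g_k+(P_O\hat f_k+\nu\hat u_k-\tau)\Big\}.
$$
The third term is $o_p(n^{-1/2})$ by (A.4), Cauchy–Schwarz, the equivalence of norms and Assumption 3(ii). Applying (A.1) to the first two terms gives
$$
\hat\tau-\tau=\frac1K\sum_{k=1}^K\big\{\mathbb P_{O,k}(f-\tau)+\Pi_{k,m}\,g\big\}+o_p(n^{-1/2}). \tag{B.3}
$$
The $2K$ averages in (B.3) are independent. Each averages a fixed, centered, square-integrable function over an i.i.d. sample of nonrandom size. The observational sizes are asymptotic to $n/K$, and $n/(Km)\to h\bar c(d^*)$. By the classical central limit theorem, $\sqrt n(\hat\tau-\tau)$ is asymptotically normal with mean zero and variance
$$
V_O(A^*)+h\bar c(d^*)V_E(d^*)=\sigma_h^2(d^*).
$$

*Step 3: variance and coverage.* The same applications of Lemma A.2 give (A.2) in every fold. Hence $\hat V_O^{\rm main}\to_pV_O(A^*)$ and $\hat V_E^{\rm main}\to_pV_E(d^*)$. Since $n/n_M\to_ph\bar c(d^*)$, equation (5) gives $\hat\sigma^2\to_p\sigma_h^2(d^*)$. This limit is positive, so Slutsky's theorem gives $\sqrt n(\hat\tau-\tau)/\hat\sigma\to_d\mathcal N(0,1)$ and the stated coverage. □
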